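# An Arc of Flat Nonminimizers and Dense Traps in a Polynomial Mode-Scheduling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Descent algorithms for mode scheduling drive an optimality function to zero. This paper asks what that implies about their limits when the data are polynomial. We construct one problem, with three affine modes in $R^9$ and a polynomial running cost, that has a continuous path of relaxed controls along which the cost sweeps an interval $[0,c_0]$. At each point of the path, a perturbation of small size $\rho$ lowers the cost by at most $\exp(-\rho^{-1/18})$. Thus every optimality test of finite order is passed, although no point of positive cost is a local minimizer. Each point is also a limit of traps, which descent cannot leave by single-mode insertions or by continuous motion. Hence the local minimum values are dense in $[0,c_0]$. For every $c\in[0,c_0)$, the mode-insertion algorithm, with a suitably chosen lower level that returns local minimizers of the timing problems, converges to a point of the path with cost $c$. The problem can be rewritten as a switched linear-quadratic problem.

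**Key Words.** Switched-mode systems, mode insertion, high-order optimality conditions, local minima, hyperbolic dynamics.

## 1. Introduction

A schedule for a switched system specifies a sequence of modes and the times at which they change. Axelsson, Wardi, Egerstedt, and Verriest (Ref. 1) proposed to optimize it by alternately tuning the switching times and inserting a new mode. Since the dimension of the variable grows without bound, they defined convergence through an optimality function (Ref. 2), and proved that this function tends to zero. Later algorithms come with guarantees of the same kind (Refs. 3-5).

Ref. 1 also expresses the expectation that a limit of the computed schedules will be a local minimum, and suggests several restarts for finding a global one. Finite-dimensional theory lends this some support. For analytic data and a fixed sequence of modes, there are finitely many Kuhn-Tucker values, and a point that is not a local minimizer is exposed by a variation of finite order. This leads to two questions about the full scheduling problem. (i) Are the possible limiting costs confined to a small set? (ii) Can a stronger optimality function, of some finite order, separate local minimizers from the other limits?

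We answer both questions negatively with a single polynomial problem, whose dynamics consist of integrators. Limits are understood as relaxed controls.

- There is a path of controls, with costs covering an interval, each of which is stationary to infinite order. Those of positive cost are not local minimizers (Theorem 4.1). Two modes suffice for this part.
- Traps accumulate at every point of the path. For some $\alpha>0$ and all small $\varepsilon$, at least $\exp(\varepsilon^{-\alpha})$ disjoint traps have depth at least $\varepsilon$ (Theorem 4.2). They confine the algorithm of Ref. 1 whenever its lower level, after the initial Armijo step, moves continuously or in short enough steps.
- Every cost in the interval, apart from its upper end, occurs at the limit of a run of that algorithm with a suitable lower level (Theorem 4.3).

At first order, related phenomena are known. Whitney (Ref. 6) found a finitely differentiable function that is not constant on an arc of critical points. Kupka (Ref. 7) found a function on Hilbert space with an interval of critical values; see Ref. 8 for a quantitative theory. The closest work is that of Lerario, Rizzi, and Tiberio (Ref. 9), who realized Kupka's mechanism in an endpoint map and disproved the sub-Riemannian Sard conjecture. Ref. 10 gives an equiregular example. We therefore do not claim the failure of Sard's property for control systems as new. Those results concern first-order critical points, which a descent method or a higher-order test might discard. False optima of second and higher finite order are known in quantum control (Refs. 11-12). To our knowledge, no polynomial control problem was known to have a Whitney arc of infinite order, or local minimum values dense in an interval.

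Our mechanism differs from Kupka's. The cost asks an output to follow a chaotic differential equation in the fast time $1/t$. Improving the final state requires a correction that grows exponentially in that time, while the weights in the cost decay only polynomially. Several ingredients have precedents: chaos within a finite time in Pontryagin systems (Ref. 13), the proliferation of minima when chaotic models are fitted over long windows (Ref. 14), and the delicate role of transversality on infinite horizons (Ref. 15).

Section 2 defines flat points and traps. Section 3 recalls the algorithm and constructs the problem. Section 4 proves the theorems, Section 5 gives two further forms of the example, and Section 6 concludes.

## 2. Conceptual Framework for Limits of Descent

Let $(\mathcal U,d)$ be a compact metric space and let $J:\mathcal U\to R$ be continuous. Suppose that certain moves $u\mapsto\tilde u$, possibly long ones, are designated as *insertions*.

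**Definition 2.1.** A point $u_*$ is *flat* if, for every $k\ge1$, the inequality $J(u)\ge J(u_*)-d(u,u_*)^k$ holds in some neighborhood of $u_*$.

We say that an optimality test has finite order if its violation at $u_*$ yields points arbitrarily near $u_*$ at which $J$ is lower by at least a fixed power of the distance. A flat point passes every such test.

**Definition 2.2.** A nonempty compact set $W\subset\mathcal U$ is a *trap*, with level $\bar c$ and gap $\chi>0$, if the following hold.

(i) $J\le\bar c$ on $W$, and the *depth* $\bar c-\min_WJ$ is positive.

(ii) If $u\in W$, $J(\tilde u)\le\bar c$, and either $d(u,\tilde u)\le\chi$ or $\tilde u$ results from $u$ by an insertion, then $\tilde u\in W$.

**Proposition 2.1.** Let $W$ be a trap of depth $\varepsilon$.

(i) The set $W^\circ:=W\cap\{J<\bar c\}$ is nonempty and open in $\mathcal U$.

(ii) A process that starts in $W$ and never increases $J$ stays in $W$, provided it consists of insertions, steps of length at most $\chi$, continuous motions, and passages to limits.

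(iii) Every continuous $\tilde J$ with $|\tilde J-J|<\varepsilon/2$ has a local minimizer in $W^\circ$.

**Proof.** Parts (i) and (ii) follow from the definition, since $W$ is closed and a continuous motion can be divided into short steps. For (iii), a minimizer $u$ of $\tilde J$ over $W$ satisfies $J(u)<\min_WJ+\varepsilon=\bar c$. It therefore lies in the open set $W^\circ$. □

## 3. Problem Formulation

Consider, on $[0,1]$, the system

$$\dot x_i=x_{i+1}\ \ (1\le i\le7),\qquad \dot x_8=u_1,\qquad \dot x_9=u_2,\qquad x(0)=0.\tag{1}$$

Its three modes are $u=(-1,-1)$, $(2,-1)$, and $(-1,2)$. Their convex hull $U$ contains the disc of radius $1/2$ about the origin. A *schedule* $\xi=(\sigma,s)$ consists of a finite modal sequence $\sigma$ and a nondecreasing vector $s$ of switching times. Intervals of length zero are allowed. The cost is $J=\int_0^1L(x,t)dt$, where the polynomial $L$ is constructed below.

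Let $\mathcal U$ be the set of *relaxed controls*, namely the measurable maps $[0,1]\to U$. Give it the metric $d(u,\tilde u)=\|x-\tilde x\|_\infty$. This metric induces the weak-star topology, so $\mathcal U$ is compact, and $J$ is Lipschitz on it. Since $d$ is bounded by a multiple of the $L^1$ distance, flatness for $d$ implies flatness for the $L^1$ and $L^\infty$ distances.

Schedules are dense in $\mathcal U$. Indeed, divide $[0,1]$ into $m$ equal cells, and run the three modes in each cell so as to match the average of $u$. This gives a schedule with fewer than $3m$ switchings within distance $O(1/m)$ of $u$.

An *insertion* replaces a control by one fixed mode on an arbitrary measurable set of times.

Let $p$ be the costate, with $p(1)=0$, and put $\varphi=(p_8,p_9)$. Away from the switching times, the gradient for inserting the mode $g$ at time $t$ is $\varphi(t)^T(g-u(t))$. The optimality function $D(\xi)\le0$ of Ref. 1 is the least insertion gradient.

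**Algorithm 3.1** (Ref. 1).

*Step 0.* Given $\sigma_0$, compute a Kuhn-Tucker point $s_0$ of $J(\sigma_0,\cdot)$. Set $j=0$.

*Step 1.* Put $\xi_j=(\sigma_j,s_j)$, and stop if $D(\xi_j)=0$. Otherwise choose $g$ and $t$ attaining $D(\xi_j)$, and form $\sigma_{j+1}$ by inserting $g$ at $t$.

*Step 2.* Overwrite $[t-\lambda,t+\lambda]\cap[0,1]$ with $g$, where $\lambda$ is chosen by the Armijo rule.

*Step 3.* By any feasible descent method, continue to a Kuhn-Tucker point $s_{j+1}$ of $J(\sigma_{j+1},\cdot)$. Increase $j$ and return to Step 1.

Theorem 4.1 of Ref. 1 states that $D(\xi_j)\to0$ along every infinite run. It assumes continuously differentiable data and modes of linear growth, so it applies here.

To construct $L$ we need a chaotic scalar differential equation. We use three standard facts. A *basic set* of a flow $\phi_\tau$ is a compact, locally maximal, hyperbolic invariant set without equilibria that contains a dense forward orbit.

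(F1) For a generic smooth vector field $X$ and function $H$ on a closed $m$-manifold, $(H,XH,\ldots,X^{2m}H)$ is an embedding (Ref. 16, Theorem 3).

(F2) After a $C^1$-small perturbation of the vector field, a basic set continues to a nearby, orbit-equivalent basic set (Ref. 17).

(F3) A basic set $\Lambda$ has local product structure (Ref. 17). Thus, for a fixed small $\nu>0$ and every $\epsilon>0$, there is $\bar\epsilon>0$ with the following property. If $\zeta_1,\zeta_2\in\Lambda$ are within $\bar\epsilon$ of each other, there are $\zeta_3\in\Lambda$ and $|\theta|\le1$ such that, for all $\tau\ge0$,

$$|\phi_{-\tau}\zeta_3-\phi_{-\tau}\zeta_1|\le\epsilon e^{-\nu\tau},\qquad |\phi_\tau\zeta_3-\phi_{\tau+\theta}\zeta_2|\le\epsilon.$$

Write $\mathbf e=(0,\ldots,0,1)^T\in R^7$. A prime denotes $d/d\tau$.

**Lemma 3.1.** There is a polynomial $G$ on $R^7$ such that the flow $\phi_\tau$ of $F(q):=(q_2,\ldots,q_7,G(q))^T$ has a basic set $\Lambda$ with the following properties.

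(i) $\Lambda$ is homeomorphic to a closed 3-manifold, and it contains a periodic point $a$ with $a_2>0$.

(ii) Some compact neighborhood $\mathcal N$ of $\Lambda$ is forward invariant for $q'=F(q)+r(\tau)\mathbf e$ whenever $\|r\|_\infty$ is small enough.

(iii) For every $\epsilon>0$ there is $T_0$ such that, for all $\zeta\in\Lambda$ and $R>0$, there are $\tilde\zeta\in\Lambda$ and $\tilde R\in[R+1,R+T_0]$ with

$$|\phi_\tau\tilde\zeta-\phi_\tau\zeta|\le\epsilon e^{-\nu(R-\tau)}\ \ (0\le\tau\le R),\qquad|\phi_{\tilde R}\tilde\zeta-a|\le2\epsilon.$$

**Proof.** Start with the suspension of a hyperbolic automorphism of the 2-torus. By (F1) and (F2), a nearby transitive Anosov field $X$ admits an embedding $(H,\ldots,X^6H)$ onto a manifold $M\subset R^7$. Embeddings form an open set, so we may take all data to be $C^\infty$. On $M$ we have $X(q)=A_0q+G_0(q)\mathbf e$, where $A_0$ is the shift matrix and $G_0$ is smooth.

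Let $\kappa$ exceed all exponential rates of the linearized flow on $TM$. Choose a row vector $k$ such that $A_1=A_0+\mathbf ek$ has distinct real eigenvalues below $-\kappa$. Choose an inner product that makes $A_1$ self-adjoint, and let $\pi$ be the corresponding nearest-point projection onto $M$. Near $M$, put $G_1(q)=G_0(\pi q)+k(q-\pi q)$. The associated vector field is $X(\pi q)+A_1(q-\pi q)$. Since $q-\pi q$ is normal to $M$, its solutions satisfy

$$\tfrac12\big(|q-\pi q|^2\big)'=\langle q-\pi q,A_1(q-\pi q)\rangle\le-\kappa|q-\pi q|^2.$$

Hence the field points strictly into a closed tubular neighborhood $\mathcal N$ of $M$. The normal contraction dominates the tangential rates, so $M$ is a basic set in $R^7$. Let $G$ be a polynomial that is sufficiently $C^1$-close to $G_1$ on $\mathcal N$. Then (ii) holds, and (F2) supplies $\Lambda$. Along a periodic orbit $q_1$ is nonconstant, so $q_2>0$ somewhere. This proves (i).

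For (iii), take an $\bar\epsilon$-dense segment of a dense forward orbit. Prolong it by at least two time units, until it ends within $\epsilon$ of $a$. Apply (F3) to $\zeta_1=\phi_R\zeta$ and a nearby point $\zeta_2$ of the original segment, and set $\tilde\zeta=\phi_{-R}\zeta_3$. □

Let $P^s,P^c,P^u$ be the projections of the invariant splitting $E^s\oplus\operatorname{span}F\oplus E^u$ over $\Lambda$, and put $P^{cs}=P^s+P^c$. Let $Y(\tau,\varsigma)$ be the transition matrix of the linearization along an orbit in $\Lambda$. After reducing $\nu$, we have, for $\tau\ge\varsigma$,

$$|Y(\tau,\varsigma)P^s|+|Y(\varsigma,\tau)P^u|\le Ce^{-4\nu(\tau-\varsigma)},\qquad|Y(\tau,\varsigma)P^c|+|Y(\varsigma,\tau)P^c|\le C.\tag{2}$$

Throughout, $C$ denotes constants determined by the objects in Lemma 3.1. Constants $C_*$ may depend on the whole problem.

Introduce the fast time $\tau=1/t-1\in[0,\infty)$ and a parameter $\gamma>0$. With each control associate

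$$y=\frac{x_1}{\gamma t^{17}},\qquad q=(y,y',\ldots,y^{(6)})^T,\qquad r=y^{(7)}-G(q),\qquad b=\frac{x_9}{\gamma t^2}.$$

Then $q'=F(q)+r\mathbf e$. Repeated differentiation gives constants $c_{ik}$ such that

$$\frac{d^ix_1}{dt^i}=\gamma t^{17-2i}\Big[(-1)^iy^{(i)}+\sum_{k<i}c_{ik}t^{i-k}y^{(k)}\Big]\ \ (i\le8),\qquad u_2=\gamma(2tb-b').\tag{3}$$

Conversely, for $i\le7$, $t^{17}y^{(i)}$ is linear in $x_1,\ldots,x_{i+1}$ with coefficients polynomial in $t$. In particular, any two controls satisfy

$$|q(\tau)-\tilde q(\tau)|+|b(\tau)-\tilde b(\tau)|\le C_*(1+\tau)^{17}d(u,\tilde u).\tag{4}$$

Call a smooth function $y$ *tame* if $q(\tau)\in\mathcal N$ and $|r|+|r'|\le1$ for all $\tau$. By Eq. (3), a tame $y$ defines states $x_1,\ldots,x_8$ that start at zero, with $|u_1(t)|\le C\gamma t$.

The cost functional is

$$J(u)=\tfrac12|q(0)-a|^2+\tfrac12\int_0^\infty w\,r^2d\tau+B(u),\tag{5}$$

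where

$$w=(1+\tau)^{-K_1},\qquad B(u)=\int_0^\infty(1+\tau)^{-K_2}\,b^2\big(1+\Pi(q,b)^2\big)d\tau.$$

Its parameters are chosen in the following order.

(a) Set $K_1=34\deg G+2$.

(b) Fix a small $\ell\in(0,1/8]$. The restrictions on it depend only on constants of type $C$. Put $b_0(\tau)=\max\{0,1-|\tau|/\ell\}$ and

$$Z=\{(q,b):q_1=a_1,\ |q-a|\le\ell^2,\ |b-1|\le1/2\}.$$

Let $\partial Z$ be the boundary of $Z$ within the hyperplane $q_1=a_1$. Since $a_2>0$, the curve $\{(\phi_\tau a,b_0(\tau)):|\tau|\le\ell\}$ meets this hyperplane only at $(a,1)$. Choose $h\in(0,1/4]$ so that the closed $h$-neighborhoods $O_1$ of the curve and $O_2$ of $\partial Z$ are disjoint.

(c) Choose $\gamma$ so small that $|u_1(t)|\le t/4$ for every tame $y$, and $\gamma(2+1/\ell)\le1/4$.

(d) Put $V=4+2/\gamma+\max_{O_2}|F|$. Choose a polynomial $\Pi$ with $|\Pi|\le1$ on $O_1$ and $\Pi^2\ge256V/h$ on $O_2$.

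(e) Set $K_2=K_1+34\deg\Pi+30$.

Eq. (5) has the required form $\int_0^1L\,dt$, with

$$L=\tfrac12\frac d{dt}\big(t^{K_1}|q-a|^2\big)+\tfrac12t^{K_1-2}r^2+t^{K_2-2}b^2(1+\Pi^2).\tag{6}$$

The exponents clear all denominators. The differentiated expression is a polynomial in $x_1,\ldots,x_7,t$ that vanishes at $t=0$. Hence $L$ is a polynomial in $(x,t)$ and does not depend on the mode.

By the *two-mode problem* we mean the one obtained by deleting $x_9$ and $B$ and taking the modes $u_1=\pm1$.

## 4. Analysis of the Limits

The analysis has three steps.

*Step 1.* We construct a continuous family of extremals and prove that they are flat.

*Step 2.* We show that the term $B$ creates traps near them.

*Step 3.* We lead Algorithm 3.1 through a sequence of these traps.

Let $\Lambda_0=\{\zeta\in\Lambda:|\zeta-a|<\mu\}$. The small number $\mu$ is chosen after the parameters of the problem, and the constants $C$ and $C_*$ do not depend on it.

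**Lemma 4.1.** For each $\zeta\in\Lambda_0$, the system

$$q'=F(q)+r\mathbf e,\qquad wr=\mathbf e^T\psi,\qquad\psi'=-F_q(q)^T\psi,\qquad\psi(0)=q(0)-a\tag{7}$$

has a solution $(q_\zeta,r_\zeta,\psi_\zeta)$ on $[0,\infty)$ of the form $q_\zeta=\hat q_\zeta+v$, where $\hat q_\zeta(\tau)=\phi_{\tau+\theta}\zeta$ and

$$|\theta|+e^{2\nu\tau}\big(|v|+|r_\zeta|+|r_\zeta'|\big)+e^{3\nu\tau}|\psi_\zeta|\le C|\zeta-a|.\tag{8}$$

The solution depends continuously on $\zeta$, uniformly on bounded intervals.

**Proof.** Let $X_k$ be the space of continuous $R^7$-valued functions on $[0,\infty)$ with finite norm $\sup e^{k\nu\tau}|\cdot|$. Put $A(\tau)=F_q(\phi_\tau\zeta)$. We seek $(\theta,v,\psi)\in R\times X_2\times X_3$ such that

$$v'-Av-w^{-1}\mathbf e\mathbf e^T\psi=f_1,\qquad\psi'+A^T\psi=f_2,\qquad\psi(0)-v(0)-\theta F(\zeta)=f_3.\tag{9}$$

First regard $(f_1,f_2,f_3)\in X_2\times X_3\times R^7$ as given. By Eq. (2), the solutions of the two differential equations in these spaces are exactly

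$$\psi(\tau)=Y(0,\tau)^T\psi_0+\int_0^\tau\big(P^uY(\varsigma,\tau)\big)^Tf_2\,d\varsigma-\int_\tau^\infty\big(P^{cs}Y(\varsigma,\tau)\big)^Tf_2\,d\varsigma,$$

$$v(\tau)=Y(\tau,0)v_0+\int_0^\tau Y(\tau,\varsigma)P^sf\,d\varsigma-\int_\tau^\infty Y(\tau,\varsigma)(I-P^s)f\,d\varsigma.$$

Here $f=f_1+w^{-1}\mathbf e\mathbf e^T\psi$, $v_0\in E^s$, and $\psi_0$ is orthogonal to $E^s\oplus\operatorname{span}F(\zeta)$. These formulas define operators that are bounded uniformly in $\zeta$, since multiplication by $w^{-1}$ maps $X_3$ boundedly into $X_2$.

Let $(\bar v,\bar\psi)$ be the pair obtained from $\psi_0$ when $f_1$, $f_2$, and $v_0$ vanish. The boundary condition in Eq. (9) becomes

$$\psi_0-\bar v(0)-v_0-\theta F(\zeta)=\hat f,$$

where $|\hat f|$ is bounded by $C$ times the norm of the data. Integration of $(\bar\psi^T\bar v)'$ gives

$$-\psi_0^T\bar v(0)=\int_0^\infty w^{-1}(\mathbf e^T\bar\psi)^2d\tau\ge0.$$

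Taking the inner product of the boundary condition with $\psi_0$ therefore yields $|\psi_0|\le|\hat f|$. It follows that $|v_0|+|\theta|\le C|\hat f|$. The unknown $(\psi_0,v_0,\theta)$ ranges over a space of dimension seven. Thus Eq. (9) has a unique solution, and its solution operator is bounded uniformly in $\zeta$.

Eq. (7) is Eq. (9) with

$$f_1=F(\hat q+v)-F(\hat q)-Av,\qquad f_2=\big(A-F_q(\hat q+v)\big)^T\psi,\qquad f_3=\phi_\theta\zeta-a-\theta F(\zeta),$$

where $\hat q(\tau)=\phi_{\tau+\theta}\zeta$. At the origin this triple equals $(0,0,\zeta-a)$. Since $|\hat q(\tau)-\phi_\tau\zeta|\le C|\theta|$ for all $\tau$, its Lipschitz constant on a ball of radius $C\mu$ is $O(\mu)$. The contraction principle gives a unique solution in such a ball, together with Eq. (8).

If $\zeta_k\to\zeta$, the corresponding solutions are precompact for locally uniform convergence. Every limit solves the equations for $\zeta$ and lies in the same ball. Uniqueness gives continuity. □

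For small $\mu$, the first component of $q_\zeta$ is tame. Together with $b=0$, it defines a control $u_\zeta\in\mathcal U$ with $|u_\zeta(t)|\le t/4$. This bound and Lemma 4.1 show that $\zeta\mapsto u_\zeta$ is continuous in $L^\infty$. Also $J(u_\zeta)\le C\mu^2$, and $u_a$ is the only control with cost zero.

To compare an arbitrary control $u$ with $u_\zeta$, write

$$z=q-q_\zeta,\qquad\Delta=r-r_\zeta,\qquad\mathcal E_\zeta(u)=|z(0)|^2+\int_0^\infty w\Delta^2d\tau.$$

Suppose that $|z|\le1$ on $[0,S]$. There we have

$$z'=F_q(\hat q_\zeta)z+f,\qquad|f|\le|\Delta|+C\big(\mu e^{-2\nu\tau}+|z|\big)|z|.\tag{10}$$

Variation of constants along $\hat q_\zeta$ and Eq. (2) give

$$|P^{cs}z(\tau)|\le C|z(0)|+C\int_0^\tau|f|\,d\varsigma,\tag{11}$$

$$|P^uz(\tau)|\le Ce^{-4\nu(S-\tau)}|z(S)|+C\int_\tau^Se^{-4\nu(\varsigma-\tau)}|f|\,d\varsigma.\tag{12}$$

The next estimate is the central one. It assumes nothing about $z$ beyond $S$.

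**Lemma 4.2.** There is $\delta\in(0,1]$, depending only on constants of type $C$, such that if $\zeta\in\Lambda_0$ and $|z|\le\delta$ on $[0,S]$, then

$$J(u)-J(u_\zeta)\ge\tfrac14\mathcal E_\zeta(u)+B(u)-Ce^{-\nu S}.\tag{13}$$

**Proof.** Write $\mathcal E=\mathcal E_\zeta(u)$ and $\psi=\psi_\zeta$. Put $m=\max_{[0,S]}e^{-\nu\tau}|z|$. Eqs. (10)-(12) imply

$$m\le C\Big(|z(0)|+\int_0^Se^{-\nu\tau}|\Delta|\,d\tau+e^{-\nu S}\Big)+C(\mu+\delta)m.$$

For small $\mu$ and $\delta$, the Cauchy-Schwarz inequality gives $m^2\le C(\mathcal E+e^{-2\nu S})$.

Expanding the squares in Eq. (5) and using Eq. (7), we find

$$J(u)-J(u_\zeta)=\tfrac12\mathcal E+B(u)+\psi(0)^Tz(0)+\int_0^\infty(\mathbf e^T\psi)\Delta\,d\tau.$$

On $[0,S]$ we have $(\psi^Tz)'=(\mathbf e^T\psi)\Delta+O(|\psi||z|^2)$. By Eq. (8), for small $\mu$,

$$\Big|\psi(0)^Tz(0)+\int_0^S(\mathbf e^T\psi)\Delta\,d\tau\Big|\le|\psi(S)|+C\mu m^2\le\tfrac18\mathcal E+Ce^{-\nu S}.$$

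For the remaining part of the integral,

$$\Big|\int_S^\infty(\mathbf e^T\psi)\Delta\,d\tau\Big|\le\tfrac18\mathcal E+2\int_S^\infty w^{-1}|\psi|^2d\tau\le\tfrac18\mathcal E+Ce^{-\nu S}.$$

Eq. (13) follows. □

The set $\Lambda$ is locally path connected, and the points with dense forward orbits are dense in it. Fix a path in $\Lambda_0$ from $a$ to such a point. Let $\Gamma$ be its image under $\zeta\mapsto u_\zeta$, and let $c_0$ be the cost at its final point.

**Theorem 4.1.** For the three-mode problem, and also for the two-mode problem, the following hold.

(i) The path $\Gamma$ is continuous in $L^\infty$, $c_0>0$, and $J(\Gamma)\supset[0,c_0]$.

(ii) There is $\rho_0>0$ such that, for all $u_*\in\Gamma$ and all $u\in\mathcal U$ with $0<\rho:=d(u,u_*)\le\rho_0$,

$$J(u)\ge J(u_*)-\exp(-\rho^{-1/18}).\tag{14}$$

In particular, every point of $\Gamma$ is flat.

(iii) No point of $\Gamma$ with positive cost is a local minimizer, even for the $L^\infty$ distance.

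**Proof.** (i) At the final point, $q_\zeta$ is asymptotic to a dense orbit of $\Lambda$. It is therefore not the periodic orbit through $a$, so $c_0>0$. The rest follows from continuity.

(ii) By Eq. (4), Lemma 4.2 applies with $1+S=(\delta/(C_*\rho))^{1/17}$. For small $\rho$, its error term is at most $\exp(-\rho^{-1/18})$.

(iii) For $\kappa\in[0,1]$, solve

$$q'=F(q)+\kappa r_\zeta\mathbf e,\qquad q(0)=a+\kappa\big(q_\zeta(0)-a\big).$$

By Lemma 3.1(ii) and Eq. (8), the first component is tame when $\mu$ is small. With $b=0$, we obtain admissible controls that depend continuously on $\kappa$ in $L^\infty$. They equal $u_\zeta$ at $\kappa=1$ and have cost $\kappa^2J(u_\zeta)$. □

We turn to the traps. The term $B$ lets $b$ rise cheaply across the hyperplane $q_1=a_1$ near $(a,1)$, but makes it expensive to move that crossing out of $Z$. One such crossing will hold the orbit in place on the whole preceding interval of fast time.

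For $\zeta\in\Lambda_0$ and large $S$, put

$$\eta=S^{-K_2},\qquad\beta(\tau)=S^{-2}+\ell^{2/3}e^{-\nu(S-\tau)}.$$

We require $\ell^{2/3}\le\delta/4$, so that $\beta\le\delta/2$ on $[0,S]$. Let $W(\zeta,S)$ be the compact set of controls that satisfy

(W1) $J(u)\le J(u_\zeta)+\eta$;

(W2) $|z|\le\beta$ on $[0,S]$;

(W3) $(q,b)(\tau^*)\in Z$ for some $\tau^*\in[S-\ell,S+\ell]$.

**Lemma 4.3.** There are $\mu_1>0$ and $S_0$ such that, if $\zeta\in\Lambda_0$, $S\ge S_0$, and $|\hat q_\zeta(S)-a|\le\mu_1$, then $W=W(\zeta,S)$ is a trap. It has level $J(u_\zeta)+\eta$, gap $S^{-20}$, and depth at least $\eta/2$. On $W$ we have $|J-J(u_\zeta)|\le\eta$ and $B\le2\eta$.

**Proof.** We take $\mu_1\le\ell^2$. Terms $o(1)$ refer to $S\to\infty$ and are uniform in $\zeta$ and in the controls.

*(a) Depth.* Consider the control with $q=q_\zeta$ and $b(\tau)=b_0(\tau-S)$. It is admissible by the choice of $\gamma$. If $\mu_1$ is small and $S$ is large, then on $[S-\ell,S+\ell]$ the curve $(q,b)$ lies in $O_1$ and meets $Z$. The cost of this control exceeds $J(u_\zeta)$ by $B\le4\ell\eta\le\eta/2$. Hence it belongs to $W$, and the bound on the depth follows.

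*(b) Conditions (W2) and (W3) hold with a margin.* Let $u\in W$. Lemma 4.2 gives $J(u)\ge J(u_\zeta)-\eta$ and

$$\tfrac14\mathcal E_\zeta(u)+B(u)\le2\eta.\tag{15}$$

Since $K_2\ge K_1+7$, the Cauchy-Schwarz inequality yields

$$|z(0)|+\int_0^{S+1}|\Delta|\,d\tau\le CS^{-3}.\tag{16}$$

In particular, $\int_{S-1}^{S+1}|r|\,d\tau=o(1)$. By (W3) and Gronwall's inequality, for large $S$,

$$|q(\tau)-a-(\tau-\tau^*)F(a)|\le C\ell^2\qquad(|\tau-\tau^*|\le2\ell).\tag{17}$$

Consequently,

$$|z(S)-(S-\tau^*)F(\hat q_\zeta(S))|\le C\ell^2,\qquad|z(S)|\le C\ell.\tag{18}$$

Direct integration gives $\int_0^Se^{-2\nu\varsigma}\beta\,d\varsigma\le CS^{-2}$ and

$$\int_0^\tau\beta^2d\varsigma+\int_\tau^Se^{-4\nu(\varsigma-\tau)}\beta^2d\varsigma\le CS^{-3}+C\ell^{4/3}e^{-\nu(S-\tau)}.$$

Substituting these bounds, (W2), and Eqs. (16) and (18) into Eqs. (10)-(12), we obtain

$$|P^{cs}z(\tau)|\le C(\mu+S^{-1})S^{-2}+C\ell^{4/3}e^{-\nu(S-\tau)},$$

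$$|P^uz(\tau)|\le C(\mu+S^{-1})S^{-2}+C\ell\,e^{-\nu(S-\tau)}.$$

The projection $P^{cs}$ fixes $F(\hat q_\zeta(S))$. Applying it in Eq. (18) shows that $|S-\tau^*|\le C\ell^{4/3}$ for large $S$. Thus, for small $\ell$ and $\mu$,

$$|z|\le\beta/2\ \text{ on }[0,S],\qquad|\tau^*-S|\le\ell/2.\tag{19}$$

Next suppose that $(q,b)(\tau^*)$ were within $h/2$ of $\partial Z$. In $O_2$ we have $1/4\le b\le7/4$, and by Eq. (3) the speed of $(q,b)$ is at most $V+|r|$. The curve would therefore stay in $O_2$ for a time $h/(4V)$. This would give

$$B(u)\ge(S+2)^{-K_2}\cdot\frac1{16}\cdot\frac{256V}h\cdot\frac h{4V}=4(S+2)^{-K_2}>2\eta,$$

contrary to Eq. (15). Hence

$$\operatorname{dist}\big((q,b)(\tau^*),\partial Z\big)>h/2.\tag{20}$$

*(c) Short steps.* Let $u\in W$, let $\tilde u$ satisfy (W1), and suppose that $d(u,\tilde u)\le S^{-20}$. By Eq. (4), the pairs $(q,b)$ and $(\tilde q,\tilde b)$ differ by at most $C_*S^{-3}$ on $[0,S+1]$. Eq. (19) then gives (W2) for $\tilde u$.

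By Eq. (17), $q_1'=q_2\ge a_2/2$ for $|\tau-\tau^*|\le2\ell$. Hence $\tilde q_1$ takes the value $a_1$ at a time $\tau^*+o(1)$. At that time $(\tilde q,\tilde b)=(q,b)(\tau^*)+o(1)$. Eqs. (19) and (20) give (W3), so $\tilde u\in W$.

*(d) Insertions.* On the fast-time interval $[0,1]$, the functions $q$, $r$, and $b$ are bounded and Lipschitz, uniformly over $\mathcal U$. Therefore $|\Delta(0)|^3\le C_*\int_0^1\Delta^2d\tau$ and $|b(0)|^3\le C_*\int_0^1b^2d\tau$. The final state $x(1)$ is a polynomial in $(q,r,b)(0)$. It follows that, for every control and every $\zeta\in\Lambda_0$,

$$|x(1)-x_\zeta(1)|\le C_*\big(\mathcal E_\zeta(u)+B(u)\big)^{1/3}.\tag{21}$$

Now let $u\in W$, and let $\tilde u$ satisfy (W1) and result from $u$ by inserting the mode $g$. Let $\omega$ be the barycentric coordinate of the vertex $g$ on the triangle $U$. Pointwise, $|\tilde u-u|\le C(\omega(\tilde u)-\omega(u))$. The function $\omega$ is affine, and $(x_8,x_9)(1)=\int_0^1u\,dt$. Hence

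$$\rho:=d(u,\tilde u)\le C\|\tilde u-u\|_{L^1}\le C|\tilde x(1)-x(1)|.\tag{22}$$

We may assume $\rho>0$. Since $\mathcal E_a+B\le2J$, Eq. (21) with $a$ in place of $\zeta$ and Eq. (22) give $\rho\le C_*(\mu^2+\eta)^{1/3}$. So $\rho$ is as small as we please when $\mu$ is small and $S$ is large.

By (W2) for $u$ and Eq. (4), Lemma 4.2 applies to $\tilde u$ up to the fast time

$$\min\big\{S,\ (\delta/(2C_*\rho))^{1/17}-1\big\}.$$

It gives $\frac14\mathcal E_\zeta(\tilde u)+B(\tilde u)\le2\eta+\exp(-\rho^{-1/18})$. Combining this with Eqs. (15), (21), and (22), we get

$$\rho\le C_*\eta^{1/3}+C_*\exp\big(-\tfrac13\rho^{-1/18}\big).$$

For small $\rho$, the last term is at most $\rho/2$. Since $K_2\ge66$, we conclude that $\rho\le C_*S^{-22}\le S^{-20}$. Part (c) now shows that $\tilde u\in W$. □

**Theorem 4.2.** For the three-mode problem there is $\alpha>0$ such that, for all sufficiently small $\varepsilon>0$, one can assign to each $u_*\in\Gamma$ a trap $W_\varepsilon(u_*)$ with the following properties.

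(i) Its depth is at least $\varepsilon$, and $|J-J(u_*)|\le C_*\varepsilon$ on it.

(ii) It shrinks to $u_*$ as $\varepsilon\to0$.

(iii) The set $W_\varepsilon(u_*)^\circ$ contains a schedule with at most $C_*/\varepsilon$ switchings.

(iv) At least $\exp(\varepsilon^{-\alpha})$ of these traps are pairwise disjoint.

In particular, every number in $[0,c_0]$ is a limit of local minimum values of $J$.

**Proof.** Put $R=\frac12(2\varepsilon)^{-1/K_2}$. Applying Lemma 4.2 in both directions shows that, for $\zeta_1,\zeta_2\in\Lambda_0$,

$$|q_{\zeta_1}-q_{\zeta_2}|\le\delta\text{ on }[0,R]\quad\Longrightarrow\quad|J(u_{\zeta_1})-J(u_{\zeta_2})|\le Ce^{-\nu R}.\tag{23}$$

Let $u_*=u_\zeta$, with $\zeta$ on the chosen path. Apply Lemma 3.1(iii) with $\epsilon=\min\{\mu_1,\delta\}/2$. The resulting point $\tilde\zeta$ tends to $\zeta$ as $\varepsilon\to0$, uniformly along the path, so it lies in $\Lambda_0$. The phase shift $\theta$ in Lemma 4.1 satisfies $|\theta|\le1$. Hence $|\hat q_{\tilde\zeta}(S)-a|\le\mu_1$ for some $S\in[R,2R]$. Define $W_\varepsilon(u_*)=W(\tilde\zeta,S)$.

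(i) Here $2\varepsilon\le\eta\le2^{K_2+1}\varepsilon$. By Eq. (8), $|q_{\tilde\zeta}-q_\zeta|\le\delta/2+C\mu\le\delta$ on $[0,R]$. The claim follows from Eq. (23) and Lemma 4.3.

(ii) Let $\bar u$ be a limit of points of these traps as $\varepsilon\to0$. On bounded intervals, $\beta\to0$ and $q_{\tilde\zeta}\to q_\zeta$, so $\bar u$ has $q=q_\zeta$. Also $B(\bar u)=0$, so it has $b=0$. Thus $\bar u=u_*$, and the compactness of $\mathcal U$ gives the claim.

(iii) Approximate a minimizer of $J$ over the trap by a schedule, to within a small fixed multiple of $\varepsilon$. This needs $O(1/\varepsilon)$ switchings and raises the cost by less than $\varepsilon$. The distance is smaller than the gap $S^{-20}$, so the schedule lies in $W_\varepsilon(u_*)^\circ$.

(iv) If two of the traps meet, then by (W2) their points $\tilde\zeta$ satisfy the hypothesis of Eq. (23). The corresponding points of $\Gamma$ then differ in cost by at most $3Ce^{-\nu R}$. Points of $\Gamma$ with costs spaced $4Ce^{-\nu R}$ apart therefore give at least $c_0e^{\nu R}/(4C)$ disjoint traps. We may take $\alpha=1/(K_2+1)$.

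The last assertion follows from (i) and Proposition 2.1(iii). □

**Remark 4.1.** Step 2 of Algorithm 3.1 is a cost-reducing insertion, whatever the Armijo parameters. Suppose that the timing problems in Steps 0 and 3 are solved by continuous descent, such as projected gradient flow, or by descent steps no longer than the gap. Then a run started in $W_\varepsilon(u_*)^\circ$ never leaves the trap. Thus, for each $c\in[0,c_0]$, an open set of initial schedules leads to limiting costs within $C_*\varepsilon$ of $c$.

**Remark 4.2.** By Proposition 2.1(iii), a continuous perturbation of $J$ smaller than $\varepsilon/2$ leaves at least $\exp(\varepsilon^{-\alpha})$ local minimizers. Every number in $[0,c_0]$ is still within $C_*\varepsilon$ of a local minimum value.

For the last step we need to know that the algorithm keeps inserting all three modes. Call $u\in\mathcal U$ *stationary* if $u(t)$ minimizes $\varphi(t)^Tg$ over $g\in U$ for almost every $t$.

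**Lemma 4.4.** Let $u_*\in\Gamma$. There is a time interval on which every stationary control sufficiently near $u_*$ satisfies $|u(t)|\le3/8$ almost everywhere.

**Proof.** The costate equations give $\dot p_8=-p_7-L_{x_8}$ and $\dot p_9=-L_{x_9}$. Therefore

$$\ddot\varphi=H(x,p,t)-Q(x,t)u,$$

where $H$ is polynomial and $Q$ is the Hessian of $L$ in $(x_8,x_9)$. By Eq. (6), $Q$ is diagonal and positive definite when $x_9=0$ and $t>0$. The control $u_*$ is flat and satisfies $|u_*|\le1/4$. Its first variation must therefore vanish, so its function $\varphi$ is identically zero.

Let $Q_0$ be the value of $Q$ along $u_*$ at $t=1/2$. By continuity, there is a closed interval $I$ centered at $1/2$ on which all controls near $u_*$ satisfy

$$|Q_0^{-1}\ddot\varphi+u-u_*|\le1/8.\tag{24}$$

If $u$ is stationary, then $\varphi^T(u-u_*)\le-|\varphi|/4$. Put $n=(\varphi^TQ_0^{-1}\varphi)^{1/2}$. Almost everywhere on the part of $I$ where $n>0$,

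$$\ddot n\ge\frac{\varphi^TQ_0^{-1}\ddot\varphi}n\ge\frac{|\varphi|}{8n}\ge c_1>0,$$

where $c_1$ depends only on $Q_0$.

Suppose that $n>0$ at a point of the middle half of $I$. Moving from there in a direction in which the derivative of $n$ is nonnegative, we find $\max_In\ge c_1|I|^2/32$. This is impossible for $u$ near $u_*$, since $\varphi\to0$ uniformly as $u\to u_*$. Hence $\varphi=0$ on the middle half of $I$, and Eq. (24) gives the claim. □

**Theorem 4.3.** For the three-mode problem and every $c\in[0,c_0)$, the initial sequence and the lower-level descent steps in Algorithm 3.1 can be chosen so that the following hold.

(i) The run is infinite, and each $s_j$ is a local minimizer of $J(\sigma_j,\cdot)$.

(ii) The schedules $\xi_j$ converge in $\mathcal U$ to a point $u_*\in\Gamma$ with $J(u_*)=c$.

For $c>0$, this limit is flat and is not a local minimizer.

**Proof.** Let $u_*$ be the last point along $\Gamma$ with cost $c$. All later points have larger cost. By Theorem 4.2, there are traps $W_k$ that shrink to $u_*$ and whose minimum costs $m_k$ decrease strictly to $c$. We may assume that Lemma 4.4 applies throughout each of them. For each $k$, choose a schedule $\hat\xi_k\in W_k^\circ$, with $J(\hat\xi_k)<m_{k-1}$ when $k>1$.

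The run proceeds in phases, starting with the modal sequence of $\hat\xi_1$. In phase $k$, the lower level returns a minimizer of $J(\sigma_j,s)$ over the compact set $\{s:(\sigma_j,s)\in W_k\}$. Step 2 preserves membership in $W_k^\circ$, so this is a descent step and its result lies in $W_k^\circ$. Since $W_k^\circ$ is open, the result is a local minimizer of the timing problem, and hence a Kuhn-Tucker point. The algorithm never stops, because by Lemma 4.4 no schedule in $W_k$ is stationary.

Phase $k$ ends at the first subsequent iteration in which the current modal sequence contains that of $\hat\xi_{k+1}$ as a subsequence. The schedule $\hat\xi_{k+1}$ can then be represented by giving the other modes zero duration. Since $J(\hat\xi_{k+1})<m_k$, minimizing over $W_{k+1}$ is a legitimate descent step. It begins phase $k+1$.

It remains to show that every phase ends. If phase $k$ lasted forever, Theorem 4.1 of Ref. 1 would give $D(\xi_j)\to0$. Let $\bar u\in W_k$ be the limit of a subsequence. For every mode $g$, the controls $u^j$ and switching functions $\varphi^j$ of the iterates satisfy

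$$\varphi^j(t)^T\big(g-u^j(t)\big)\ge D(\xi_j)\quad\text{almost everywhere}.$$

Along the subsequence, $\varphi^j$ converges uniformly and $u^j$ converges weakly-star. Hence $\bar u$ is stationary.

By Lemma 4.4, all three barycentric coordinates of $\bar u$ are bounded below by a positive constant on some interval. Divide that interval into any finite number of pieces. By weak-star convergence, the late iterates of the subsequence use every mode in every piece. Their modal sequences thus contain any prescribed finite sequence as a subsequence, which is a contradiction.

So the run passes through all the traps $W_k$, and $\xi_j\to u_*$. The last assertion is Theorem 4.1. □

## 5. Illustrative Examples

**Example 5.1. A switched linear-quadratic problem.** Give weight 1 to $t$ and $x_9$, and weight $9-i$ to $x_i$ for $i\le8$. Differentiation along any mode lowers the weight of a monomial. The vector $X$ of all monomials up to a sufficiently large weight therefore obeys $\dot X=A_gX$, with three constant nilpotent matrices $A_g$.

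By the choice of $K_1$ and $K_2$, the expressions $t^{K_1/2-1}r$, $t^{K_2/2-1}b$, and $t^{K_2/2-1}b\Pi$ are polynomials in $(x,t)$. They are thus linear in $X$, and Eq. (5) becomes

$$J=|M_1X(1)|^2+\int_0^1|M_2X(t)|^2dt$$

with constant matrices $M_1$ and $M_2$. This is the same functional of the control. Hence Theorems 4.1-4.3 hold for a time-invariant switched linear system with positive semidefinite quadratic running and terminal costs.

**Example 5.2. The entire range of the cost.** Let $T$ be a rescaled Chebyshev polynomial that maps $[0,\max J]$ onto $[-1,1]$. For a high enough degree, it increases strictly from $-1$ to $1$ on a subinterval of $(0,c_0)$. Adjoin the state $\dot x_{10}=L$, $x_{10}(0)=0$, and use the running cost $T(0)+L\,\frac{dT}{dx_{10}}(x_{10})$. The new cost is $T\circ J$, with range $[-1,1]$.

By Theorems 4.1 and 4.2, the local minimum values of this polynomial problem are dense in the whole range. Every number strictly between the best and the worst cost is attained at a flat point that is not a local minimizer.

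## 6. Conclusions

For analytic data, each timing problem has finitely many stationary values, and its flat points are local minimizers. Both properties can be lost when the number of modes in the sequence is allowed to grow, even for linear modes and quadratic costs. In the problem constructed here, the possible limiting costs of mode insertion cover an interval, local minimum values are dense in that interval, and no test of finite order rejects the nonminimizing limits on the path $\Gamma$.

The polynomial cost is specially designed, and the proof gives no numerical bound on its degree. We make no claim about generic problems, apart from the stability described in Remark 4.2. Theorem 4.3 uses the freedom that Algorithm 3.1 leaves to its lower level. For a fixed continuous method such as gradient flow, we have proved confinement near any prescribed point of $\Gamma$, and have not proved convergence to that point.
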